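# PRICING LABELS IN ADVANCE: LOWER BOUNDS FOR NON-ADAPTIVE LOCAL LIPSCHITZ LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local learner evaluates one near-optimal Lipschitz function at a requested point using few labels. To compare their price with a direct query, the Lipschitz method of cost-aware active local learning names these labels before seeing any of them. On the line, $O(\eta^{-3})$ labels named in this way suffice for excess absolute error $\eta$. We study how far such **non-adaptive** learners can be improved on domains that are large relative to the Lipschitz scale. The cubic bound holds for every metric bi-Lipschitz to the line, and we prove that its exponent is optimal in that generality. Specifically, $\eta^{-3+o(1)}$ labels are necessary on a fixed helix, and for a fixed metric within a factor $1+\gamma$ of the usual one, for any $\gamma>0$. In the Euclidean plane the optimal exponent is exactly four. On the $d$-dimensional half-integer lattice it is $d+2$ for every $d\ge2$. On binary trees, $\eta^{-\Omega(\log(1/\eta))}$ labels are necessary. The lower bounds allow a known marginal and unlimited unlabeled data. They do not cover adaptive learners or the usual metric on the line.

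## 1 INTRODUCTION

Active local learning answers prediction requests without buying the labels needed to train a whole model (Backurs et al., 2020). All answers must agree with a single near-optimal hypothesis. For Lipschitz regression on an interval, *Cost-Aware Active Local Learning* (Anonymous, 2027, Theorem 1) reduces the labels per prediction from $O(\eta^{-4}\log(1/\eta))$ to $O(\eta^{-3})$. Its method, CALL-LIP, adds up the prices of the required labels and buys them only if the total is at most the price of a direct query.

This comparison needs the list of labels in advance. CALL-LIP obtains the list by cutting the domain into cells about $1/\eta$ Lipschitz lengths wide and learning the entire cell around the request. That appears wasteful, because only one value is wanted. If the predictor did not have to be Lipschitz, medians of $O(\eta^{-2})$ labels on cells of diameter $O(\eta)$ would suffice. We therefore ask whether any list fixed in advance can be much shorter than the list for a whole cell.

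We show that on several simple spaces it cannot. The table gives the labels per prediction for non-adaptive learners and 1-Lipschitz functions, on domains of side length or depth at least $1/\eta$.

| Input space | Upper bound | Lower bound |
|---|---|---|
| A helix, or a line with a suitable metric of distortion $1+\gamma$ | $O(\eta^{-3})$ | $\eta^{-3+o(1)}$ |
| Euclidean square | $O(\eta^{-4}\log^2(1/\eta))$ | $\eta^{-4+o(1)}$ |
| Half-integer lattice, $d\ge2$ | $O(\eta^{-d-2})$ | $\eta^{-d-2+o(1)}$ |
| Binary tree | not determined here | $\eta^{-\Omega(\log(1/\eta))}$ |

The upper bounds follow from the existing argument, and our contribution is the lower bounds. The first row shows that any non-adaptive improvement of the exponent three must use a property of the line that an arbitrarily small distortion destroys. The last row rules out a polynomial guarantee once the line is allowed to branch.

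One construction proves all four bounds. It uses tight Lipschitz constraints as wires, which make the best prediction at one point depend on nested parities of weak label biases elsewhere. The wiring is random and does not affect the input marginal. A short list chosen in advance is unlikely to cover all the inputs of a parity.

## 2 RELATED WORK

**Active local learning.** Backurs et al. (2020) introduce the model and the random partition, and also give upper bounds in higher dimensions. Anonymous (2027) sharpens their one-dimensional analysis with an entropy integral. That paper's cost lower bound concerns exact labels and finite realizable classes, so it does not address its Lipschitz guarantee. We know of no earlier lower bound for the spaces above, in dimensions one and two, that exceeds the $\Omega(\eta^{-2})$ cost of testing a coin.

**Local computation and adaptivity.** The closest lower bound is that of Azarmehr et al. (2025). They show that non-adaptive local algorithms for approximate matching and vertex cover need quasi-polynomially many queries in the maximum degree. Their graph is unknown and its degree grows. Our space is known, and the growth is in the accuracy. Awasthi et al. (2014) give bounds exponential in the dimension for local Lipschitz filters, which repair a given function. Lange et al. (2026) use local correction to learn Lipschitz functions properly under Gaussian inputs.

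**Ingredients of the construction.** The link between difference constraints and cut problems is classical (Ahuja et al., 2004). Our force recursion is the zero-temperature recursion of the random-field Ising model on a tree (Bruinsma, 1984). Concealing random structure from non-adaptive queries is a standard device in property testing, used for example by Pallavoor et al. (2020). Our information bound is in the style of Evans et al. (2000), and our disjoint paths use river routing (Dolev et al., 1981). We combine these into a step that multiplies the label requirement by almost the factor by which it multiplies the instance size.

## 3 METHODOLOGY

### 3.1 PRELIMINARIES

Let $(\mathcal X,\rho)$ be a compact metric space, and let $\mathcal F$ contain the 1-Lipschitz functions $\mathcal X\to[0,1]$. For $(X,Y)\sim D$ on $\mathcal X\times[0,1]$, put $\mathrm{err}_D(f)=\mathbb E|Y-f(X)|$. The $L$-Lipschitz class on $[0,1]$ corresponds to $\mathcal X=[0,L]$. Throughout, logarithms are natural and
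$$L\ge1,\qquad \eta\in(0,1/2),\qquad \Lambda=\min\{L,1/\eta\}.$$

A *non-adaptive learner* draws a finite pool of independent records from $D$, with labels hidden. Records with the same input have conditionally independent labels. The learner's *seed* consists of the pool inputs and its random bits. For each $x$, the seed determines a set $\mathsf B(x)$ of records. The prediction $\widetilde f(x)$ is a function of $x$, the seed, and the labels in $\mathsf B(x)$.

The learner is *$\eta$-accurate* if, for every $D$, with probability at least $1/2$,
$$\widetilde f\in\mathcal F\quad\text{and}\quad \mathrm{err}_D(\widetilde f)\le\inf_{f\in\mathcal F}\mathrm{err}_D(f)+\eta .$$
The shared predictors of Backurs et al. (2020) and CALL-LIP have this form.

**Definition 1.** *The space $\mathcal X$ needs $b$ labels at accuracy $\eta$ if there is a finitely supported marginal $\mu$ on which every $\eta$-accurate non-adaptive learner satisfies*
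$$\Pr\{|\mathsf B(X)|\ge b\}\ge1/40 .$$
*Here $X\sim\mu$ is independent of the seed.*

Our proofs use accuracy only for distributions with marginal $\mu$. The learner may therefore know $\mu$, and its pool may be arbitrarily large.

For comparison, we record what the argument of Anonymous (2027) gives beyond the usual line. Write $\mathbb L_d=[0,L]^d\cap(\frac12\mathbb Z)^d$.

**Proposition 2.** *Suppose $K^{-1}\|x-y\|_\infty\le\rho(x,y)\le K\|x-y\|_\infty$. There are $\eta$-accurate non-adaptive learners for which $|\mathsf B(x)|$ never exceeds*
$$C\eta^{-2}\Lambda\ \text{ on }[0,L],\qquad C\eta^{-2}\Lambda^2\log^2(1/\eta)\ \text{ on }[0,L]^2,\qquad C\eta^{-2}\Lambda^d\ \text{ on }\mathbb L_d .$$
*The constant $C$ depends only on $K$ and the dimension.*

Section A gives the proof.

### 3.2 LOCAL LIPSCHITZ LEARNING ON CURVES

We consider metrics on the line for which one particular displacement is shorter than nearby displacements.

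**Definition 3.** *Let $\rho(x,y)=\omega(x-y)$ be a metric on $\mathbb R$ with $K^{-1}|t|\le\omega(t)\le K|t|$. It has a dip if there are $t_0>c_0>0$ such that $\omega(t_0)\le1/2$ and*
$$\omega(t)\ge\omega(t_0)+c_0\min\{1,(t-t_0)^2\}\qquad\text{for all }t\ge t_0-c_0. \tag{1}$$

One example is Euclidean distance on the helix $t\mapsto(t/20,\cos t,\sin t)$, which describes a time input together with its seasonal features. Another, for any $\gamma>0$, is
$$\omega_\gamma(t)=\min_{i\in\mathbb Z}\big\{|i|/2+(1+\gamma)|t-i/2|\big\},\qquad |t|\le\omega_\gamma(t)\le(1+\gamma)|t|. \tag{2}$$
Section C.2 verifies both. Neither metric depends on $\eta$.

**Theorem 4.** *Fix a metric with a dip and $\varepsilon>0$. For all sufficiently large $\Lambda$, the space $([0,L],\rho)$ needs $\eta^{-2}\Lambda^{1-\varepsilon}$ labels at accuracy $\eta$. In particular, for $L\ge1/\eta$ its optimal non-adaptive label complexity is $\eta^{-3+o(1)}$.*

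**Remark.** Fitting the whole function on $[0,L]$ takes $O(L\eta^{-2})$ labels. For large $L\le1/\eta$, a single non-adaptive prediction on these curves thus costs as much as full training, up to a factor $L^{o(1)}$.

### 3.3 LOCAL LIPSCHITZ LEARNING IN THE PLANE AND ON TREES

In two or more dimensions, the standard metrics already suffice.

**Theorem 5.** *Fix $d\ge2$, $p\in[1,\infty]$, and $\varepsilon>0$. For all sufficiently large $\Lambda$, both $[0,L]^d$ and $\mathbb L_d$, with the $\ell_p$ metric, need $\eta^{-2}\Lambda^{d-\varepsilon}$ labels at accuracy $\eta$. In particular, for $L\ge1/\eta$ the optimal non-adaptive label complexity is $\eta^{-4+o(1)}$ on $[0,L]^2$ and $\eta^{-d-2+o(1)}$ on $\mathbb L_d$.*

Branching makes the requirement superpolynomial, even at maximum degree three.

**Theorem 6.** *Let $\mathcal X$ be the complete binary tree of depth $H$, with each edge a segment of length one and with the path metric. For sufficiently small $\eta$ and $H\ge1/\eta$, it needs $\eta^{-\log(1/\eta)/40}$ labels at accuracy $\eta$.*

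Section B proves a general lower bound, and Section C derives the three theorems from it.

### 3.4 CONSEQUENCES FOR QUERY COST

Suppose each record costs one, the requested label costs $c>1$, and the cache is empty. The comparison in CALL-LIP then pays $\min\{|\mathsf B(X)|,c\}$. On a space that needs $b$ labels, its expected cost under $\mu$ is at least
$$\min\{b,c\}/40,$$
whichever accurate non-adaptive learner supplies $\mathsf B$. For the curves of Theorem 4 with $L\ge1/\eta$, the price guarantee $\min\{c,O(\eta^{-3})\}$ is therefore optimal up to a factor $\eta^{-o(1)}$.

## 4 CONCLUSION

When labels must be named in advance, learning a whole cell has the optimal exponent on curves with a dip, in the plane, and on half-integer lattices of dimension at least two. On binary trees, no polynomial number of labels suffices. We have not proved matching upper bounds for trees or for solid cubes with $d\ge3$. The usual metric on the line has no dip, so Theorem 4 does not apply to it. Our proof also does not extend to adaptive learners, which could inspect the wiring before choosing further labels. Whether they can beat the exponent four in the plane remains open.

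## REFERENCES

R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin. A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. *Algorithmica*, 39, 2004.

Anonymous. Cost-aware active local learning. Under review at ICLR, 2027.

P. Awasthi, M. Jha, M. Molinaro, and S. Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. *ACM Transactions on Computation Theory*, 7, 2014.

A. Azarmehr, S. Behnezhad, A. Ghafari, and M. Sudan. Lower bounds for non-adaptive local computation algorithms. arXiv:2505.00915, 2025.

A. Backurs, A. Blum, and N. Gupta. Active local learning. In *COLT*, 2020.

R. Bruinsma. Random-field Ising model on a Bethe lattice. *Physical Review B*, 30, 1984.

D. Dolev, K. Karplus, A. Siegel, A. Strong, and J. D. Ullman. Optimal wiring between rectangles. In *STOC*, 1981.

W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10, 2000.

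A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *AMS Translations, Series 2*, 17, 1961.

J. Lange, C. Marcussen, and A. Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.

E. J. McShane. Extension of range of functions. *Bulletin of the AMS*, 40, 1934.

R. K. S. Pallavoor, S. Raskhodnikova, and E. Waingarten. Approximating the distance to monotonicity of Boolean functions. In *SODA*, 2020.

M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## A PROOF OF THE UPPER BOUNDS

We follow the partition of Backurs et al. (2020) and the entropy analysis of Anonymous (2027), using two standard facts. Let $N(t)$ denote a covering number in the uniform norm.

First, consider a separable class of $[0,1]$-valued functions, $n$ independent observations, and $\alpha\in(0,1)$. Symmetrization and Dudley's bound (Wainwright, 2019, Chapters 4–5) give
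$$\mathbb E\sup_g|P_ng-Pg|\le C\alpha+\frac C{\sqrt n}\Big(1+\int_\alpha^1\sqrt{\log N(t)}\,dt\Big). \tag{3}$$
Second, the $K$-Lipschitz functions from a cube of side $s\ge1$ to $[0,1]$ satisfy $\log N(t)\le C_{K,d}(s/t)^d$ (Kolmogorov & Tikhomirov, 1961).

*Proof of Proposition 2.* Put $q=\lceil8d/\eta\rceil$. Arrange closed cubes of side $qK$ with period $(q+1)K$ in each coordinate, and shift them uniformly at random. Their nonempty intersections with $\mathcal X$ are the cells. Distinct cells have $\rho$-distance at least one. The expected mass outside the cells is at most $\eta/8$.

In each cell $I$, retain the first $n$ records, or all of them if there are fewer. Let $g_I$ minimize their loss over 1-Lipschitz functions $I\to[0,1]$, with a fixed tie-breaking rule. Define
$$\widetilde f(x)=\min\Big\{1,\ \min_I\min_{z\in I}\big(g_I(z)+\rho(x,z)\big)\Big\}.$$
This function lies in $\mathcal F$ and equals $g_I$ on $I$. Its value at $x$ involves only cells at distance less than one, and there are at most $2^d$ of these. Hence $|\mathsf B(x)|\le2^dn$.

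A cell has sides $O(\Lambda)$. Its loss class therefore has log covering number $O((\Lambda/t)^d)$, or $O(\Lambda^d\log(2/t))$ on the lattice. Apply Eq. (3) with $\alpha$ a small multiple of $\eta$. For $n$ of the stated order, a cell with $n$ records has expected conditional excess risk at most $\eta/8$.

For a pool of size $P$ and a cell of mass $p$, we have $p\Pr\{\mathrm{Bin}(P,p)<n\}\le n/(P+1)$. A large enough pool thus leaves expected mass at most $\eta/8$ in cells with too few records. The total expected excess risk is at most $3\eta/8$, and Markov's inequality finishes the proof. □

## B PROOF OF A GENERAL LOWER BOUND

We first turn an optimization problem on a graph into a regression problem. We then build random instances whose solution reveals a hidden sign, and bound the information that a fixed list of labels carries about that sign. Write $\mathrm{clip}(t;l,h)=\min\{h,\max\{l,t\}\}$.

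### B.1 REGRESSION PROBLEMS FROM GRAPHS

**Definition 7.** *A placement of a finite graph $(V,E)$ in $\mathcal X$ with amplitude $a>0$ assigns to each $z\in V\cup E$ a point $x_z$ and a height $\beta_z\in[0,1-a]$, with $\beta_v=0$ for vertices, such that:*

1. *$\rho(x_e,x_v)=\beta_e\ge a$ whenever $v$ is an endpoint of $e$;*
2. *$\rho(x_z,x_{z'})\ge|\beta_z-\beta_{z'}|+a$ for every other pair $z\ne z'$.*

A placement restricts to any subgraph. Give each vertex a *field* $h_v\in\mathbb R$ and each edge a *coupling* $J_e\ge0$, and set
$$\theta_e=2J_e,\qquad\theta_v=h_v-\sum_{e\ni v}J_e .$$
For weights $w_z\ge|\theta_z|$ with sum $W>0$, define $D$ by
$$\Pr(X=x_z)=\frac{w_z}W,\qquad \Pr(Y=\beta_z+a\mid X=x_z)=\frac12+\frac{\theta_z}{2w_z}, \tag{4}$$
with $Y=\beta_z$ otherwise. Points of weight zero are never drawn.

Suppose the edges with positive coupling form a forest, and root one component at $o$. On this component define the *force* recursively by
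$$F_v=h_v+\sum_{c\text{ child of }v}\mathrm{clip}(F_c;-J_{vc},J_{vc}). \tag{5}$$

**Lemma 8.** *If $|F_o|>2\eta W/a$ and $f\in\mathcal F$ has excess error at most $\eta$, then $f(x_o)-a/2$ has the sign of $F_o$.*

*Proof.* For $s\in[0,1]^V$, let
$$\Phi(s)=\sum_vh_vs_v-\sum_{vv'\in E}J_{vv'}|s_v-s_{v'}|=\sum_v\theta_vs_v+\sum_{vv'\in E}\theta_{vv'}\min\{s_v,s_{v'}\}.$$
Predictions $\beta_z+as_z$ with all $s_z\in[0,1]$ have error $C_0-(a/W)\sum_z\theta_zs_z$, where $C_0$ depends only on $D$.

Given $s\in[0,1]^V$, set $s_{vv'}=\min\{s_v,s_{v'}\}$. The predictions at an edge and its endpoint then differ by an amount in $[\beta_e-a,\beta_e]$. Condition 2 handles all other pairs, so the predictions are 1-Lipschitz. They extend to a member of $\mathcal F$ (McShane, 1934). Hence $\inf_{\mathcal F}\mathrm{err}_D\le C_0-(a/W)\max\Phi$.

Given $f\in\mathcal F$, set $s_z=\mathrm{clip}((f(x_z)-\beta_z)/a;0,1)$. Clipping does not increase the loss. Condition 1 gives $s_e\le s_v$ for $v\in e$. Since $\theta_e\ge0$, we obtain $\mathrm{err}_D(f)\ge C_0-(a/W)\Phi(s)$. An excess error of at most $\eta$ therefore implies
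$$\max\Phi-\Phi(s)\le\eta W/a. \tag{6}$$

For $t\in[0,1]$, the three cases $F>J$, $|F|\le J$, and $F<-J$ give
$$\max_{y\in[0,1]}\{Fy-J|y-t|\}=\mathrm{clip}(F;-J,J)\,t+\max\{F-J,0\}.$$
Eliminating vertices from the leaves upward shows that $\max\{\Phi(s):s_o=t\}$ equals $F_ot$ plus a constant. If the conclusion failed, the left side of Eq. (6) would be at least $|F_o|/2$, a contradiction. □

### B.2 THE RECURSIVE INSTANCE

**Definition 9.** *Let $S,M,k\ge1$ and $r\ge2$ be integers, and let $\Delta>0$. A hierarchy is a sequence of finite rooted graphs $G_0,\dots,G_k$. The graph $G_0$ is one vertex, and $G_j$ contains $S$ disjoint copies of $G_{j-1}$, called slots, which avoid its root. Each $G_j$ with $j\ge1$ has a distribution over plans. A plan specifies:*

1. *$m\ge2^{8r}$ groups, each consisting of $r$ bundles of $u$ slots, where $mu=M$ and no slot is used twice;*
2. *a subtree of $G_j$ with the same root, whose leaves are the roots of the used slots and which has no other vertex in a slot;*
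3. *for each group, an edge of this subtree, called its gate, below which the leaves are exactly the roots of that group's slots.*

*For all nonnegative numbers $t_s$ indexed by the slots, the random plan must satisfy*
$$\mathbb E\sum_{\text{groups}}\ \prod_{\substack{\text{bundles}\\ \text{of the group}}}\ \sum_{s\in\text{bundle}}t_s\le\Big(\frac1\Delta\sum_st_s\Big)^r. \tag{7}$$

The numbers $m,u$ may depend on the plan. We call the $S^j$ copies of $G_0$ in $G_j$ its *sites*.

Fix $\sigma>0$ and put $g_j=\sigma(M2^{-r})^j$. For a sign $\xi\in\{-1,1\}$, define a random instance $\mathcal I_j(\xi)$ on $G_j$. The instance $\mathcal I_0(\xi)$ has field $\sigma\xi$. For $j\ge1$, draw a plan. Independently for each group, draw signs $\xi_1,\dots,\xi_r$ uniformly subject to $\prod_i\xi_i=\xi$. Put an independent copy of $\mathcal I_{j-1}(\xi_i)$ in every slot of the group's $i$th bundle.

The subtrees of all plans drawn in this process form one tree. Its leaves are $(rM)^j$ sites, which we call *active*. Let $\ell(z)$ count the active sites at or below a vertex or edge $z$, with $\ell(z)=0$ off the tree. On the subtree of the top plan, assign:

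- coupling $ug_{j-1}/2$ to each gate, and field $-(r-1)ug_{j-1}$ to its child endpoint;
- coupling $\sigma\ell(e)$ to every other edge $e$;
- field $Mg_{j-1}(1/2-2^{-r})$ to the root.

All fields and couplings not assigned at some level are zero.

**Lemma 10.** *Every outcome of $\mathcal I_j(\xi)$ satisfies $|\theta_z|\le3\sigma\ell(z)$. Its root force $F$ satisfies $|F|\le\sigma(rM)^j$ and*
$$\big(\mathbb E(F/g_j-\xi)^2\big)^{1/2}\le8^{-r}. \tag{8}$$

*Proof.* Since $g_{j-1}\le\sigma(rM)^{j-1}$, a gate $e$ satisfies $rug_{j-1}\le\sigma\ell(e)$. It follows that $J_e\le\sigma\ell(e)$ and $|h_v|\le\sigma\ell(v)$ everywhere. The couplings at $v$ sum to at most $2\sigma\ell(v)$, which proves the first claim.

We prove the other claims by induction, the case $j=0$ being immediate. Below a gate, the force entering an edge $e$ of the top plan is a sum of slot forces. Above the gates, it is a sum of gate outputs. In both cases its magnitude is at most $\sigma\ell(e)$. Thus Eq. (5) clips only at gates.

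For each group, let $Z$ be the sum of its slot forces divided by $ug_{j-1}$. With $\psi(t)=\mathrm{clip}(t-r+3/2;0,1)$, its gate transmits $ug_{j-1}(\psi(Z)-1/2)$. Adding the root field gives
$$\frac F{g_j}=\frac{2^r}m\sum_{\text{groups}}\psi(Z)-1. \tag{9}$$
In particular, $|F|\le2^rg_j=Mg_{j-1}\le\sigma(rM)^j$.

Condition on the top plan and write $Z=\sum_i\xi_i+\zeta$. Induction and Minkowski's inequality give $\mathbb E\zeta^2\le r^28^{-2r}$. Let $A$ indicate that all $r$ signs are positive. The sum of the signs is $r$ if $A=1$ and at most $r-2$ otherwise. Hence
$$|\psi(Z)-A|\le\max\{|\zeta|-1/2,0\}\le\zeta^2.$$
Since $\mathbb EA=2^{-r}(1+\xi)$, the mean of Eq. (9) is within $2^rr^28^{-2r}\le8^{-r}/2$ of $\xi$. Its $m$ summands are independent and lie in $[0,1]$, so its standard deviation is at most $2^r/(2\sqrt m)\le8^{-r}/2$. This proves Eq. (8). □

**A common marginal.** Let $\lambda(z)$ be the largest possible value of $\ell(z)$ in $G_k$. Define the *load* $R$ and the weights by
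$$R=S^{-k}\sum_z\lambda(z),\qquad w_z=3\sigma\lambda(z)+\mathbf 1\{z\text{ is a site}\}. \tag{10}$$
These weights dominate $|\theta_z|$ and do not depend on the outcome.

An active site with sign $\xi'$ has one incident edge of positive coupling, and that coupling is $\sigma$. Thus $\theta=\sigma(\xi'-1)$ there. Its upper label has probability $1/2$ if $\xi'=1$ and $1/2-p$ otherwise, where $p=\sigma/(1+3\sigma)$. At every other point, the label law is determined by the plans.

### B.3 INFORMATION IN A FIXED LIST OF LABELS

For a uniform sign $\xi$ and an observation $O$, put $\chi(\xi;O)=\mathbb E\big[(\mathbb E[\xi\mid O])^2\big]\le1$. We use two properties.

**(a)** If $O_1,\dots,O_n$ are conditionally independent given $\xi$, then $\chi(\xi;O_1,\dots,O_n)\le2\sum_i\chi(\xi;O_i)$. Indeed, mutual information is subadditive in this case. It equals $\mathbb E\,\varphi(\mathbb E[\xi\mid O])$, where $\varphi(t)=\sum_{i\ge1}t^{2i}/(2i(2i-1))$ lies between $t^2/2$ and $t^2$.

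**(b)** If the pairs $(\xi_i,O_i)$ are independent, then $\chi(\prod_i\xi_i;O_1,\dots,O_r)=\prod_i\chi(\xi_i;O_i)$, because the conditional expectation factors.

**Lemma 11.** *Fix an integer $N_v\ge0$ for each site of $G_j$. Draw $\xi$ uniformly and then draw $\mathcal I_j(\xi)$. Let $O$ consist of all plans drawn and $N_v$ independent labels at each active site $v$, with the law above. Then*
$$\chi(\xi;O)\le4\sigma^2(3/\Delta)^j\sum_vN_v .$$

*Proof.* One label at a site has $\chi=p^2/(1-p^2)\le2\sigma^2$, since $p\le\min\{\sigma,1/3\}$. Property (a) gives the case $j=0$.

For $j\ge1$, let $\chi_s$ be the corresponding quantity for $\mathcal I_{j-1}$ with the counts in slot $s$. The counts are fixed, so $\chi_s$ does not depend on the top plan. This is where non-adaptivity is used.

Condition on the top plan, which is independent of $\xi$. Within one group, the $r$ signs are independent and uniform, and their product is $\xi$. Apply (a) within each bundle, (b) within each group, and (a) across groups. Averaging over the plan and using Eq. (7) gives
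$$\chi(\xi;O)\le2^{r+1}\Big(\frac1\Delta\sum_s\chi_s\Big)^r\le\Big(\frac3\Delta\sum_s\chi_s\Big)^r .$$
Since $\chi\le1$, we have $\chi\le\chi^{1/r}\le(3/\Delta)\sum_s\chi_s$. Induction completes the proof. □

### B.4 FROM INFORMATION TO LABEL COMPLEXITY

**Theorem 12.** *Given a hierarchy with load $R$, put $\kappa=M/(2^rS)$. Suppose two disjoint copies of $G_k$ have a joint placement in $\mathcal X$ with amplitude $a$, and $80\eta R\le a\kappa^k$. Then $\mathcal X$ needs*
$$b=\Big(\frac a{1600\,\eta}\Big)^2\Big(\frac{\kappa^2\Delta}3\Big)^k \tag{11}$$
*labels at accuracy $\eta$.*

*Proof.* Set $\sigma=80\eta/(a\kappa^k)$. Then $\sigma R\le1$ and $b=(\Delta/3)^k/(400\sigma^2)$.

The weights in Eq. (10) sum to $W_0=S^k(1+3\sigma R)\le4S^k$ on each copy. Add a further $W_0$ to the weight of each of the two roots, and call their points $x_1,x_2$. The total weight is $W=4W_0\le16S^k$. The resulting marginal $\mu$ gives each root mass at least $1/4$.

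Draw independent uniform signs $\xi_1,\xi_2$, put independent instances $\mathcal I_k(\xi_i)$ on the copies, and define $D$ by Eq. (4). By Eq. (8) and Markov's inequality, both root forces satisfy $\xi_iF_i\ge g_k/2$, except with probability $8\cdot8^{-2r}<0.05$. Moreover,
$$g_k/2=40\eta S^k/a>2\eta W/a .$$
Lemma 8 shows that an $\eta$-accurate learner recovers both signs from $\widetilde f(x_1),\widetilde f(x_2)$ with probability at least $0.45$.

Every outcome has marginal $\mu$, so the seed is independent of the signs and plans. Fix a seed for which both $\mathsf B(x_1)$ and $\mathsf B(x_2)$ have fewer than $b$ records. Their union determines counts $N_v$ with total below $2b$. Let $O_1,O_2$ be the observations of Lemma 11 in the two copies. All other requested labels can be simulated from the plans. Writing $\chi_i=\chi(\xi_i;O_i)$, we have
$$\chi_1+\chi_2\le8\sigma^2(3/\Delta)^kb=1/50 .$$
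The pairs $(\xi_i,O_i)$ are independent. Any rule therefore guesses both signs with probability at most
$$\frac{(1+\sqrt{\chi_1})(1+\sqrt{\chi_2})}4\le\frac14+\frac{\sqrt{\chi_1}+\sqrt{\chi_2}}2\le0.35 .$$
Consequently, with probability at least $0.1$ over the seed, one of the two lists has at least $b$ records. A request $X\sim\mu$ falls on that root with probability at least $1/4$. □

## C PROOFS FOR CURVES, THE PLANE, AND TREES

### C.1 A HIERARCHY OF GRIDS

A *box* is a rectangular grid graph rooted at its corner $0$. Its sides are measured in vertices.

**Lemma 13.** *Fix $d\ge1$ and $r\ge2$, and let $m=2^{8r^2}$. For every $k\ge1$ there is a hierarchy of boxes in $\mathbb Z^{\max\{d,2\}}$ with*
$$S=2mr,\qquad M=m,\qquad\Delta=m^{1-1/r}.$$
*Its load and all sides of $G_k$ are at most $C_{r,d}(12mr)^{k/d}$. For $d=1$, the second side is at most $m(3r)^k$.*

*Proof.* **Slots.** Let $A_1,A_2$ be the first two sides of $G_{j-1}$. Replace them by $2m(A_1+1)$ and $1+r(m+A_2)$, and keep the other sides. Put $y_i=1+m+(i-1)(m+A_2)$. For $1\le i\le r$ and $0\le q<2m$, slot $(i,q)$ is the translate of $G_{j-1}$ rooted at
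$$\big(q(A_1+1)+1,\ y_i,\ 0,\dots,0\big).$$
All wiring lies in the plane of the first two coordinates. Call the vertical line with first coordinate $q(A_1+1)$ *lane $q$*. The lanes avoid the slots. So do the horizontal rows at height $0$ and at heights $y_i-m,\dots,y_i-1$.

**Plans.** Draw $\tau_1,\dots,\tau_r$ independently and uniformly from $\{0,\dots,m-1\}$, and put $\tau_0=0$. For $0\le q<m$, group $q$ consists of the slots $(i,q+\tau_i)$, each forming its own bundle. By independence,
$$\mathbb E\sum_{q=0}^{m-1}\prod_{i=1}^rt_{i,q+\tau_i}\le m\Big(\frac1m\sum_st_s\Big)^r,$$
which is Eq. (7).

The path of group $q$ starts at height $0$ in lane $q$ and climbs to height $y_r$. For each $i$, it moves horizontally from lane $q+\tau_{i-1}$ to lane $q+\tau_i$. It does so at height $y_i-1-q$ if $\tau_i\ge\tau_{i-1}$, and at height $y_i-m+q$ otherwise. At height $y_i$, one extra edge joins it to the root of slot $(i,q+\tau_i)$.

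In a move to the right, path $q+1$ turns at a lower height than path $q$. In a move to the left, path $q$ turns lower. Thus path $q$ lies strictly to the left of path $q+1$ at every height, and the paths are disjoint. Join their starting points along height $0$. This gives the required subtree, with the first edge of each path as its gate.

**Size.** If $d\ge2$, permute the axes cyclically after each step. If $d=1$, leave them unchanged. One step multiplies $\max\{A_1,m\}$ by at most $4m$ and $\max\{A_2,m\}$ by at most $3r$. In $d$ consecutive steps, an axis receives each factor at most once. Every side of $G_j$ is therefore at most $m(12mr)^{\lceil j/d\rceil}$. For $d=1$, the second side is at most $m(3r)^j$.

**Load.** All possible plans of $G_j$ stay within $2m$ lanes, $1+rm$ rows, and the slot roots with their joining edges. Together they use at most $C(12mr)^{j/d}$ vertices and edges. Each of these has at most $S^j$ active sites below it, and $G_k$ contains $S^{k-j}$ copies of $G_j$. Hence $R\le C\sum_{j\le k}(12mr)^{j/d}$, and summing this geometric series proves the claim. □

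### C.2 PLACING A GRID ON A LINE

**Lemma 14.** *For a metric with a dip, there is $c>0$ such that every $A_1\times A_2$ grid has a placement in $[0,2A_1t_0]$ with amplitude $c/A_2^2$.*

*Proof.* Let $\nu=\sup_{s>0}\omega(s)/s$. Subadditivity gives $\omega(s)\le(s/t)\omega(t)+Kt$ for $s,t>0$, so $\omega(t)/t\to\nu$ as $t\downarrow0$. Choose $0<c_1\le\min\{1,c_0/2\}$ such that
$$\nu t/2\le\omega(t)\le\nu t\le\omega(t_0)\qquad(0<t\le c_1),$$
and put $\delta=c_1/(2A_2)$.

Double the grid coordinates. Vertices become pairs $(i,j)$ with both entries even, and edges become pairs with exactly one odd entry. Place $(i,j)$ at $it_0+j\delta$. Give it height $\omega(t_0)$ if $i$ is odd, $\omega(\delta)$ if $j$ is odd, and zero otherwise. Incident pairs then have exactly the required distances.

For any other pair $(i,j)\ne(i',j')$, we have $|j-j'|\delta\le c_1$, and the heights differ by at most $\omega(t_0)$. We bound the distance minus the height difference.

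- If $|i-i'|\ge2$, the coordinates differ by at least $3t_0/2$. Eq. (1) gives slack at least $c_0\min\{1,t_0^2/4\}$.
- If $|i-i'|=1$, then $j\ne j'$, since the pair is not incident. Eq. (1) gives slack at least $c_0\delta^2$.
- If $i=i'$ and $j-j'$ is even, the heights agree and the distance is at least $\nu\delta$.
- If $i=i'$ and $j-j'$ is odd, then $|j-j'|\ge3$. The slack is at least $3\nu\delta/2-\omega(\delta)\ge\nu\delta/2$.

All edge heights lie in $[\nu\delta/2,1/2]$. A sufficiently small constant multiple of $\delta^2$ is thus a valid amplitude. □

**The two examples.** The function $\omega_\gamma$ is even and subadditive. The triangle inequality and the choice $i=0$ give the bounds in Eq. (2), so it defines a metric. Take $t_0=1/2$ and $c_0=\gamma/(4+4\gamma)$, noting that $\omega_\gamma(t_0)=1/2$. For $t\ge1/2$ we have $\omega_\gamma(t)\ge t$. For $1/2-c_0\le t\le1/2$, the term $i=0$ is at least $1/2+\gamma/4$, and every other term is at least $1/2+|t-1/2|$. Thus $\omega_\gamma(t)\ge1/2+|t-1/2|$ in both ranges, which implies Eq. (1).

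For the helix, $\omega(t)^2=t^2/400+2-2\cos t$, so $|t|/20\le\omega(t)\le2|t|$. The function $\omega^2$ is at least $2$ on $[\pi,3\pi/2]$ and at least $\omega(2\pi)^2$ on $[2\pi,\infty)$. On $[3\pi/2,2\pi]$ its second derivative is positive, and its derivative at $2\pi$ is positive. It therefore has a unique, nondegenerate minimum over $[\pi,\infty)$, at some $t_0\in(3\pi/2,2\pi)$, with $\omega(t_0)\le\pi/10<1/2$. Since $\omega(t)\to\infty$, Eq. (1) holds for small $c_0$.

### C.3 CURVES, CUBES, AND LATTICES

*Proof of Theorems 4 and 5.* Take $d=1$ for Theorem 4. Choose $r>6$ so large that
$$\frac{1-6/r}{1/d+3/r}>d-\varepsilon. \tag{12}$$
Use Lemma 13, for which $1/\kappa=2r2^r$, and put $N=m^k$. Constants below depend only on $r$, $d$, and the metric. Each of $12r$, $9r^2$, $1/\kappa$, and $3$ is at most $m^{1/r}=2^{8r}$. In particular, the load and all sides of $G_k$ are at most $CN^{1/d+1/r}$.

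Two copies of $G_k$ fit in a box whose first side is doubled. For $d=1$, Lemma 14 places this box with amplitude $a\ge c(3r)^{-2k}\ge cN^{-1/r}$.

For $d\ge2$, place vertices at their integer coordinates and edges at their midpoints, with $a=\beta_e=1/2$. In every $\ell_p$ metric, incident pairs are at distance exactly $1/2$, and all distinct points are at distance at least $1/2$. A vertex and a nonincident midpoint are at distance at least one. This is a placement on half-integer points.

In either case, for a suitable constant $C_1$, the condition
$$C_1N^{1/d+3/r}\le\Lambda$$
ensures that the placement lies in $\mathcal X$ and that $80\eta R\le a\kappa^k$. Take the largest $k$ satisfying it. For large $\Lambda$ we have $k\ge1$, and maximality gives $N\ge c\Lambda^{1/(1/d+3/r)}$. Theorem 12 now gives a requirement of at least
$$c\,\eta^{-2}a^2\kappa^{2k}(\Delta/3)^k\ge c'\eta^{-2}N^{-2/r}N^{-2/r}N^{1-2/r}=c'\eta^{-2}N^{1-6/r}$$
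labels. By Eq. (12), this exceeds $\eta^{-2}\Lambda^{d-\varepsilon}$ for large $\Lambda$. Proposition 2 supplies the stated matching upper bounds. □

### C.4 BINARY TREES

*Proof of Theorem 6.* Let $T\ge32$ be even, and let $G_j$ be the complete binary tree of depth $jT$. Its slots are the $S=2^T$ subtrees rooted at depth $T$. Take $r=2$.

A plan draws a depth $\tau$ uniformly from $\{T/2,\dots,T-1\}$. Each vertex at depth $\tau$ defines a group. The group's two bundles are the slots at or below the two children, and its gate is the edge to the parent. The plan's subtree consists of depths $0$ through $T$. Thus $m=2^\tau\ge2^{16}$, $M=S/2$, and $\kappa=1/8$.

Two slots lie in opposite bundles of one group for at most one value of $\tau$. The left side of Eq. (7) is therefore at most
$$\frac2T\sum_{s<s'}t_st_{s'}\le\frac1T\Big(\sum_st_s\Big)^2,$$
so we may take $\Delta=\sqrt T$. Each level of vertices or edges contributes $S^k$ to $\sum_z\lambda(z)$, which gives $R=2kT+1$.

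Two copies of $G_k$ fit in a tree of depth $kT+1$. Placing edges at their midpoints gives a placement with $a=\beta_e=1/2$. Choose
$$T=2\lfloor\eta^{-1/2}\rfloor,\qquad k=\Big\lfloor\frac{\log(1/\eta)}{4\log8}\Big\rfloor .$$
For small $\eta$, we have $kT+1\le1/\eta$. Also $80\eta R=O(\eta^{1/2}\log(1/\eta))$, while $a\kappa^k\ge\eta^{1/4}/2$. Theorem 12 therefore applies and gives
$$b=(3200\eta)^{-2}\big(\sqrt T/192\big)^k,\qquad \log b=\Big(\frac1{16\log8}+o(1)\Big)\log^2(1/\eta).$$
Since $16\log8<40$, the theorem follows. □
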